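# How Shallow Can a PGM-Index Be on Random Keys?

Claude

*Autonomous unpublished manuscript*

## Abstract

The PGM-Index is built greedily, with as few line segments as possible on each level. On $N$ keys with i.i.d. gaps, its height was claimed to be $O(\log\log N)$ and was recently shown to be logarithmic. The lookup procedure, however, works just as well when a segment ends at an earlier key than necessary. This paper studies two questions about that freedom: ❶ *What is the smallest height of any PGM-Index on the given keys?* and ❷ *How much space does that height cost?*

For question ❶, we fix an integer internal error bound $\epsilon$ and determine the minimum height up to an additive constant, with high probability, in two settings. On uniformly random real keys it is
$$\log_{2\epsilon+2}\frac{\ln N}{\ln\ln N}+O(1).$$
On i.i.d. gaps with a power-law tail of exponent $1<\alpha\le4\epsilon+1$ it is
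$$\log_\lambda\ln N+O(1),\qquad \lambda=\sqrt{\epsilon^2+(2\epsilon+1)\alpha}-\epsilon .$$

For question ❷, we show that for every fixed $\delta>0$ these heights are attained with the usual leaf level and at most $1+\delta$ times the usual number of segments. In particular, on i.i.d. gaps of finite variance, a PGM-Index with the unmodified lookup procedure can, with high probability, answer every query in $O(\log\log N)$ time. The construction takes polynomial time.

## 1 Introduction

A learned index predicts the position of a key in a sorted array with a small model, and then corrects the prediction by a local search [5]. The PGM-Index [2] uses line segments with a guaranteed maximum error. It covers the keys with such segments, covers the first keys of those segments in the same way, and repeats until one segment is left. A lookup makes one bounded search per level, so its cost is governed by the height.

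Liu et al. [1] argued that the height is $O(\log\log N)$ when the gaps between keys are i.i.d. with finite variance. Their argument assumes that all segments of a level cover equally many keys. Chen and Zhang [4] showed that this assumption fails for the greedy construction, whose expected height is $\Theta(\log N)$. They recovered a doubly logarithmic height with a different structure, in which the promoted keys are no longer segment starts and an extra directory connects the levels.

Both papers analyze levels that are segmented greedily. Yet the definition of the PGM-Index in [1] asks only that each level respect the error bound. A builder may end a segment early in order to give the next level an easier input. This leads to our first question.

**Q1: How Shallow Can a PGM-Index Be?** We show that the logarithmic height comes from the greedy rule, and that the structure itself allows much less. For uniform keys and for a wide range of power-law gaps, we give upper and lower bounds that agree up to an additive constant. The lower bounds hold for every choice of segments on every level.

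For power laws, the answer comes from a conflict between two kinds of rare events. A large gap forces a segment to have a small slope, while a tight group of hard regions forces it to have a large one. The cheapest way for random keys to produce both gives the equation $\lambda^2+2\epsilon\lambda=(2\epsilon+1)\alpha$. Each additional level raises the number of keys that can be indexed to roughly the power $\lambda$.

**Q2: What Does a Shallow Index Cost in Space?** Ending segments early creates more of them, but we show that the overhead can be made an arbitrarily small fraction of the index. It is enough to keep a constant number of greedy levels and rebuild the levels above them.

Our contributions are the following, for fixed error bounds and with high probability.

❶ **Tight Bounds.** We determine the minimum height up to $O(1)$ for a class of light-tailed gaps that includes uniform keys, and for power laws with $1<\alpha\le4\epsilon+1$. For $\alpha>4\epsilon+1$ we only place the base of the logarithm between $2\epsilon+1$ and $2\epsilon+2$. For $\alpha<1$, every PGM-Index has height $\Omega(\log N)$.

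❷ **One Construction.** A single rule, the *deadline scan*, gives all the doubly logarithmic upper bounds.

❸ **Nearly Unchanged Space.** Under the finite-variance hypothesis of [1], the $O(\log\log N)$ lookup time claimed there is achievable within $1+\delta$ times the standard space.

Section 2 gives definitions and earlier results, and Section 3 states the data models and the main theorem. Sections 4 and 5 prove the upper and lower bounds on the height. Section 6 bounds the space. Section 7 discusses related work, and Section 8 concludes.

## 2 Preliminaries

We first define the index (▷ Section 2.1) and then review what is known about its height (▷ Section 2.2).

**Table 1: Main notation.**

| Notation | Meaning |
|---|---|
| $\mathcal K=\{k_1<\dots<k_N\}$ | the keys |
| $g_i=k_i-k_{i-1}$, $\mu$ | the gaps and their mean |
| $\epsilon$, $\epsilon_\ell$ | internal and leaf error bounds (positive integers) |
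| $W$, $B$ | $W=2\epsilon+1$ and $B=2\epsilon+2$ |
| $H^*$ | minimum height of a PGM-Index on $\mathcal K$ |

### 2.1 The PGM-Index

**Definition 2.1 ($\epsilon$-Linear Sequence).** A sequence $x_0<\dots<x_r$ is *$\epsilon$-linear* if some nondecreasing affine function $f$ satisfies $|f(x_i)-i|\le\epsilon$ for all $i$.

Every consecutive part of an $\epsilon$-linear sequence is again $\epsilon$-linear.

**Definition 2.2 (PGM-Index [2, 1]).** A *PGM-Index of height $H$* is a chain
$$\mathcal K=P_0\supseteq P_1\supseteq\dots\supseteq P_H=\{k_1\}$$
with the following property. Cut $P_{h-1}$ into runs, each starting at a point of $P_h$ and ending just before the next one. Then every run is $\epsilon_\ell$-linear if $h=1$, and $\epsilon$-linear if $h\ge2$. The runs are the *segments* of level $h$, and level 1 is the *leaf level*. The *size* of the index is $\sum_{h=1}^H|P_h|$.

As in [2], every segment starts at a point of the level below. A lookup takes $O(\log(2\epsilon_\ell)+H\log(2\epsilon))$ time for every query. The *standard index* makes each run as long as possible, from left to right. Its leaf level has the minimum possible size [2, 6].

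**Lemma 2.3 (Constraints on One Segment).** Any sequence of at most $B$ points is $\epsilon$-linear. Moreover, if $f$ has slope $s$ and satisfies Definition 2.1, then:

1. $s\,(x_{i+1}-x_i)\le W$;
2. $s\,(x_{i+B-1}-x_i)\ge1$;
3. $f$ takes an integer value between $x_i$ and $x_{i+W-1}$, endpoints included.

*Proof.* For at most $W$ points, take $f\equiv\epsilon$. For $B$ points, take the line with $f(x_0)=\epsilon$ and $f(x_{B-1})=\epsilon+1$. Items 1 and 2 follow by subtracting two error constraints. Item 3 follows from $f(x_i)\le i+\epsilon\le f(x_{i+2\epsilon})$. ∎

For keys $a\le b$, the *interval* $I=[a,b]$ consists of the keys from $a$ to $b$, and its *length* is $|I|=b-a$. We identify an interval with its sequence of gaps. Intervals are *disjoint* if they share no gap, so they may share an endpoint. The *span* of a family of intervals is the length of the smallest interval containing them all.

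### 2.2 Existing Theoretical Results

By Lemma 2.3, the standard index always has height $O(\log N)$, as shown in [2]. Ferragina et al. [3] showed that on i.i.d. gaps of finite variance it has $O(N/\epsilon_\ell^2)$ segments when $\epsilon_\ell$ is large.

Chen and Zhang [4] consider nonconstant i.i.d. gaps with a finite third moment. For large enough $\epsilon=\epsilon_\ell$, they prove that the standard index has expected height $\log N/\log C_\epsilon+O(1)$, where $C_\epsilon\approx19.86\,\epsilon^2$. Their RE-PGM promotes keys at a fixed rank stride and has expected height $\log_2\log_\epsilon N+O(1)$ as $N,\epsilon\to\infty$ with $\log\epsilon=o(\log N)$. It does not satisfy Definition 2.2, and its routing overhead is bounded on average over the stored keys.

**Table 2: Height bounds.** The first two rows are in expectation, under the conditions above. The last two hold with high probability for fixed $\epsilon$.

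| Result | Structure | Input | Height, up to $+O(1)$ |
|---|---|---|---|
| [4] | standard index | finite third moment | $\log N/\log C_\epsilon$ |
| [4] | RE-PGM with directory | finite third moment | $\log_2\log_\epsilon N$ |
| **Ours** | best PGM-Index | uniform keys | $\log_{2\epsilon+2}(\ln N/\ln\ln N)$ |
| **Ours** | best PGM-Index | power law, $1<\alpha\le4\epsilon+1$ | $\log_\lambda\ln N$ |

**Our Results.** Our upper bounds need no directory, bound the cost of every query, and allow infinite variance. Under a finite third moment they have a base larger than 2 for every $\epsilon\ge1$. To our knowledge, our lower bounds are the first on random keys that cover all choices of segments. RE-PGM keeps one clear advantage: it is built in linear time.

## 3 Data Setting and Main Theorem

**Gap Distributions.** The gaps are i.i.d. copies of a positive random variable $g$. We consider two classes.

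- **(L)** $\mathbf E[e^{tg}]<\infty$ for some $t>0$, and $\Pr[g\le u]=\Theta(u^\beta)$ as $u\to0$ for some $\beta>0$.
- **(P$_\alpha$)** $\Pr[g>x]=\Theta(x^{-\alpha})$ as $x\to\infty$.

We write (L$^+$) and (P$_\alpha^+$) for the weaker conditions with $O$ in place of $\Theta$.

Class (L) contains exponential and gamma gaps. It also covers i.i.d. uniform real keys, because their gaps are i.i.d. exponentials divided by a common factor, and Definition 2.2 is invariant under scaling.

**Conventions.** The law of $g$ and the bounds $\epsilon,\epsilon_\ell$ are fixed, and all constants may depend on them. "W.h.p." means with probability tending to 1 as $N\to\infty$.

For $\alpha>1$, let $\lambda=\lambda(\alpha)$ be the positive root of
$$\lambda^2+(W-1)\lambda=\alpha W,\qquad\text{that is,}\qquad\lambda=\sqrt{\epsilon^2+(2\epsilon+1)\alpha}-\epsilon. \tag{1}$$
Then $1<\lambda<\alpha$. Also $\lambda\le W$ exactly when $\alpha\le4\epsilon+1$, with equality at $\alpha=4\epsilon+1$.

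**Theorem 3.1 (Minimum Height).** The following hold w.h.p.

- (a) Under (L), $H^*=\log_B(\ln N/\ln\ln N)+O(1)$.
- (b) Under (P$_\alpha$) with $1<\alpha\le4\epsilon+1$, $H^*=\log_\lambda\ln N+O(1)$.
- (c) Under (P$_\alpha$) with $\alpha>4\epsilon+1$, $\log_B\ln N-O(1)\le H^*\le\log_W\ln N+O(1)$.
- (d) Under (P$_\alpha$) with $0<\alpha<1$, $H^*=\Theta(\log N)$.

For every fixed $\delta>0$, the upper bounds in (a)–(c) are attained by an index with the standard leaf level and at most $1+\delta$ times the standard size. The additive constants then also depend on $\delta$.

## 4 Why Can PGM-Indexes Be So Shallow?

We describe the construction (▷ Section 4.1), analyze it for power laws (▷ Section 4.2), and then treat uniform keys (▷ Section 4.3). In this section all levels use the error bound $\epsilon$. Section 6 allows an arbitrary $\epsilon_\ell$.

### 4.1 The Deadline Scan

Fix a constant $d>0$ and put $d_h=(h+1)^3d$. We define *$h$-buildable* intervals by induction on $h$. The 0-buildable intervals are the single keys. An interval is *$h$-bad* if it has a subinterval, possibly itself, that is not $h$-buildable. Thus any interval that contains an $h$-bad interval is $h$-bad.

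Let $I=[a,b]$, and let $\Delta\le\infty$ be at least as large as every gap of $I$. The *level-$h$ scan with period $\Delta$* chooses *pivots* $x_0=a,x_1,\dots,x_r$ as follows.

> While $[x_i,b]$ is $h$-bad, let $y$ be the first key for which $[x_i,y]$ is $h$-bad.
>
> **Forced step.** If $y\le a+(i+1)\Delta$, set $x_{i+1}=y$.
>
> **Deadline step.** Otherwise, let $x_{i+1}$ be the last key that is at most $a+(i+1)\Delta$.

We always have $x_i\le a+i\Delta$. Since no gap exceeds $\Delta$, the pivots strictly increase. Cutting $I$ just before each pivot gives pieces that are not $h$-bad.

Two periods are tried. One is $\Delta=\infty$. To define the other, let $\gamma$ be the largest gap of $I$ (the first, in case of ties), and let $z$ be the key at its right end. Put
$$\Delta_h(I)=\begin{cases}d_h&\text{if }\gamma\le d_h,\\[2pt](z-a)\big/\lfloor(z-a)/\gamma\rfloor&\text{if }\gamma>d_h.\end{cases}$$
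In the second case, $\gamma\le\Delta_h(I)<2\gamma$, and $z-a$ is a multiple of the period.

**Definition 4.1 (Buildable Interval).** An interval $I$ is *$(h+1)$-buildable* if it is a single key, or if the pivots of the level-$h$ scan are $\epsilon$-linear for $\Delta=\infty$ or for $\Delta=\Delta_h(I)$.

An $H$-buildable interval has a PGM-Index of height $H$: put one segment over the pivots and recurse on the pieces. Whether an interval is buildable or bad depends only on its own gaps.

### 4.2 Theoretical Analysis

The analysis has three parts.

❶ Lemmas 4.2 and 4.3 describe what the failure of each scan implies.

❷ Lemma 4.4 turns this into a recursion for the probability of being bad.

❸ Theorem 4.5 solves the recursion.

**Lemma 4.2 (Bad Intervals Split Unevenly).** There is $\kappa=\kappa(\epsilon)\in(0,1)$ such that every $h$-bad interval $I$ has at least $B^h$ gaps, and at least $B^h/2$ of its gaps are at most $4(\kappa/B)^h|I|$.

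*Proof.* Let $h\ge1$. Take a subinterval of $I$ that is not $h$-buildable, and run its level-$(h-1)$ scan with $\Delta=\infty$. The pivots $x_0,\dots,x_r$ are not $\epsilon$-linear, so $r\ge B$ by Lemma 2.3. The *children* $I_j=[x_{j-1},x_j]$ are disjoint and $(h-1)$-bad. A 0-bad interval has a gap, so the first claim follows by induction.

Put $\omega_j=|I_j|/(x_r-x_0)$. If $r>B$, concavity gives $\frac1r\sum_j\sqrt{\omega_j}\le(B+1)^{-1/2}$.

If $r=B$, then $\max_j|\omega_j-1/B|\ge B^{-2}$. Otherwise the line $B(x-x_0)/(x_B-x_0)$ would fit the pivots with error at most 1. On this compact set of vectors $\omega$, strict concavity keeps $\frac1B\sum_j\sqrt{\omega_j}$ below a constant smaller than $B^{-1/2}$.

Hence there is $\kappa<1$ such that in both cases
$$\frac1r\sum_{j=1}^r\sqrt{|I_j|}\le\sqrt{\kappa|I|/B}.$$

Starting from $I$, move $h$ times to a uniformly random child. Let $g^*$ be the first gap of the interval reached. Then $\mathbf E[\sqrt{g^*}]\le\sqrt{(\kappa/B)^h|I|}$, so $g^*\le4(\kappa/B)^h|I|$ with probability at least $1/2$. Each gap is reached with probability at most $B^{-h}$, which proves the second claim. ∎

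**Lemma 4.3 (Failure of the Deadline Scan).** Every $(h+1)$-bad interval $I$ contains $W$ disjoint $h$-bad intervals for which one of the following holds:

- (i) their span is at most $Bd_h$;
- (ii) their span is at most $2B\gamma$, where $\gamma$ is a gap of $I$ that belongs to none of them.

*Proof.* Passing to a subinterval, assume that $I=[a,b]$ is not $(h+1)$-buildable. Run the scan with $\Delta=\Delta_h(I)$. Call $(x-a)/\Delta$ the *position* of a key $x$, and let $u_i\le i$ be the position of $x_i$.

If $u_i\ge i-2\epsilon$ for all $i$, then $f(x)=(x-a)/\Delta+\epsilon$ fits the pivots, which is impossible. Let $t$ be the first index with $u_t<t-2\epsilon$.

Let $p\le t$ be the last index reached by a deadline step, with $p=0$ if there is none. Every key after $x_p$ has position greater than $p$. Such a key exists in $I$ and no gap exceeds $\Delta$, so $u_p>p-1$. Thus $p<t$, and
$$p<u_t<t-2\epsilon .$$
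It follows that $t-p\ge W$.

The steps $p+1,\dots,t$ are forced, so the intervals $[x_{i-1},x_i]$ with $p<i\le t$ are $h$-bad. Take the last $m=\min(t-p,B)$ of them. By the choice of $t$ we have $u_t-u_{t-m}<m$, so their span is less than $B\Delta$. If the largest gap $\gamma$ is at most $d_h$, this gives (i).

Otherwise $\Delta<2\gamma$, and it remains to avoid the gap $\gamma$. If $m=B$, at least $W$ of the $m$ intervals avoid it. If $m=W$, then $t=p+W$, and every key in $(x_p,x_t]$ has position strictly between $p$ and $p+1$. The position of $z$ is an integer, so all $W$ intervals avoid the gap $\gamma$. ∎

Let $q_h(n)$ be the probability that $n$ consecutive gaps form an $h$-bad interval. Define $c>0$ by $\mathbf E[e^{-g}]=e^{-2c}$. Markov's inequality gives, for all $m\ge1$,
$$\Pr[\text{$m$ given gaps sum to at most }cm]\le e^{-cm}. \tag{2}$$

For the rest of this subsection, assume (P$_\alpha^+$) with $1<\alpha\le4\epsilon+1$. Put $\theta=\lambda/W$ and $\rho=1+\theta$. By (1),
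$$0<\theta\le1,\qquad\theta(\rho W-1)=\alpha,\qquad\theta\rho W=\rho\lambda=\theta+\alpha. \tag{3}$$

**Lemma 4.4 (Scale Recursion).** There is a constant $C_1\ge1$ with the following property. If $\ln L\ge h+1$ and $q_h(n)\le(n/L)^\rho$ for all $n$, then $q_{h+1}(n)\le(n/L')^\rho$ for all $n$, where
$$L'=\frac{L^\lambda}{C_1(\ln L)^{3\alpha}}.$$

*Proof.* Since $L'\le L^\lambda$, we may assume $n\le L^\lambda$.

**Step ❶: Disjoint bad intervals.** Read the gaps from left to right, and restart whenever the part read since the last restart becomes $h$-bad. The numbers of gaps between restarts are i.i.d., and each is at most $m$ with probability $q_h(m)$. If the first $m$ gaps contain $W$ disjoint $h$-bad intervals, then $W$ restarts occur within them. Therefore
$$\Pr[\text{$m$ consecutive gaps contain $W$ disjoint $h$-bad intervals}]\le(m/L)^{\rho W}. \tag{4}$$

**Step ❷: Bad intervals of small span.** Let $\psi(x)$ be the probability that $n$ consecutive gaps contain $W$ disjoint $h$-bad intervals of span at most $x$. We claim that
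$$\psi(x)\le C\,n^\theta L^{-\rho\lambda}\min(n,\;x+\ln L)^\alpha. \tag{5}$$

Every probability $p$ satisfies $p\le p^\theta$. So (4) with $m=n$, together with (3), gives $\psi(x)\le n^{\theta+\alpha}L^{-\rho\lambda}$.

Now put $m=\lceil(x+3\lambda\ln L)/c\rceil=O(x+\ln L)$. If $m>n$, the previous bound already implies (5). Suppose $m\le n$. By (2), the probability that some $m$ consecutive gaps sum to at most $x$ is at most
$$ne^{-cm}\le L^{-2\lambda}\le L^{-\rho\lambda}.$$

Outside this event, a family of span at most $x$ lies within $m$ consecutive gaps. It then lies within one of at most $2n/m$ fixed windows, each of at most $2m$ gaps. By (4) and $p\le p^\theta$, the probability that some window contains $W$ disjoint $h$-bad intervals is at most
$$\Big(\frac{2n}{m}\Big(\frac{2m}{L}\Big)^{\rho W}\Big)^{\theta}=O\big(n^\theta m^\alpha L^{-\rho\lambda}\big).$$
This proves (5).

**Step ❸: The large gap.** Apply Lemma 4.3. Case (i) has probability at most $\psi(Bd_h)$.

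For case (ii), fix the index of the gap $\gamma$ and delete that gap from the sequence. The $W$ intervals avoid it, so they remain $h$-bad and their span does not grow. The remaining gaps are i.i.d. and independent of the deleted one. Summing over the index gives
$$q_{h+1}(n)\le\psi(Bd_h)+n\,\mathbf E[\psi(2Bg)].$$

We have $d_h\le d(\ln L)^3$. By (P$_\alpha^+$),
$$\mathbf E[\min(g,n)^\alpha]=\int_0^n\alpha x^{\alpha-1}\Pr[g>x]\,dx=O(1+\ln n)=O(\ln L).$$
Substituting (5) yields $q_{h+1}(n)\le C_1\,n^\rho L^{-\rho\lambda}(\ln L)^{3\alpha}$ for a constant $C_1\ge1$. Since $\rho\ge1$, this is at most $(n/L')^\rho$. ∎

**Theorem 4.5 (Height for Power Laws).** Under (P$_\alpha^+$) with $1<\alpha\le4\epsilon+1$, we have $q_H(N)\le1/N$ for some $H=\log_\lambda\ln N+O(1)$.

*Proof.* Fix a large $h_0$. By Lemma 4.2, $q_{h_0}(n)=0$ for $n<B^{h_0}$. So the hypothesis of Lemma 4.4 holds with $L_{h_0}=B^{h_0}$. Iterating the lemma, the numbers $t_h=\ln L_h$ satisfy
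$$t_{h+1}=\lambda t_h-3\alpha\ln t_h-\ln C_1 .$$

If $h_0$ is large enough, then $t_{h+1}\ge\frac{1+\lambda}2t_h\ge t_h+1$ for all $h\ge h_0$. In particular, the condition $t_h\ge h+1$ persists. Moreover $t_{h+1}/t_h=\lambda(1-O(\ln t_h/t_h))$, and the error terms are summable. Hence $t_h=\Omega(\lambda^h)$. Take the first $H$ with $L_H\ge N^2$. ∎

### 4.3 Case Study: Uniform Keys

For light tails, Lemma 4.3 reduces the problem to intervals of length $O(\ln N)$. Lemma 4.2 then shows that such an interval can be bad only if it has many tiny gaps.

**Theorem 4.6 (Height for Light Tails).** Under (L$^+$), we have $q_H(N)\to0$ for some $H=\log_B(\ln N/\ln\ln N)+O(1)$.

*Proof.* Let $A\ge1$ be a constant, and let $h$ be the least integer with $B^h\ge A\ln N/\ln\ln N$. The constants $C_2,C_3,\eta$ below do not depend on $A$.

W.h.p. all $N$ gaps are at most $C_2\ln N$. By (2), w.h.p. every interval of length at most $2BC_2\ln N$ has at most $m=\lceil C_3\ln N\rceil$ gaps. Assume both events.

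Suppose that the $N$ gaps form an $(h+1)$-bad interval. Since $d_h=o(\ln N)$, Lemma 4.3 gives an $h$-bad interval of length at most $2BC_2\ln N$. By Lemma 4.2, at least $v=B^h/2$ of its gaps are at most
$$u=8BC_2\,(\kappa/B)^h\ln N=O(\kappa^h\ln\ln N).$$
For large $N$ we have $u\le(\ln N)^{-\eta}$, where $\eta=\frac12\log_B(1/\kappa)>0$.

Note that $m/v=O(\ln\ln N)$. For large $N$, the probability that some $m$ consecutive gaps include $v$ gaps of size at most $u$ is therefore at most
$$N\Big(\frac{em}{v}\Pr[g\le u]\Big)^v\le N(\ln N)^{-\eta\beta v/2}\le N^{1-A\eta\beta/4}.$$
Choose $A>4/(\eta\beta)$ and $H=h+1$. ∎

## 5 Why Can They Be No Shallower?

We give two rules that force segment boundaries (▷ Section 5.1). The first is sharp for light tails (▷ Section 5.2), and the second for power laws (▷ Section 5.3). In this section $\epsilon_\ell$ is arbitrary.

### 5.1 Blockers

Set $P_h=\{k_1\}$ for all $h$ beyond the height of an index.

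**Definition 5.1 (Blocker).** A sequence of gaps is an *$h$-blocker* if, whenever it occurs as an interval $[a,b]$ of a key set, every PGM-Index on that key set has a point of $P_h$ in $(a,b]$. An *$h$-cluster* is an interval that contains $W$ disjoint $h$-blockers.

A single gap is a 0-blocker. An interval that contains an $h$-blocker is an $h$-blocker. If $\mathcal K$ contains an $h$-blocker, then $H^*>h$.

We say that a set of reals *meets* an interval $[a,b]$ if it has a point $x$ with $a\le x\le b$.

**Lemma 5.2 (Two Blocking Rules).** Let $h\ge1$, and let $I$ contain a gap of size at least $\gamma$. Then $I$ is an $(h+1)$-blocker if its part to the right of that gap contains either of the following:

- (a) $B$ disjoint $h$-blockers of span less than $\gamma/W$;
- (b) a family of disjoint $h$-clusters such that no progression $\varphi+\Delta\mathbb Z$ with $\Delta\ge\gamma/W$ meets them all.

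For $h=0$, the same holds with $\epsilon_\ell$ in place of $\epsilon$.

*Proof.* Let $I=[a,b]$, and suppose that some index has no point of $P_{h+1}$ in $(a,b]$. Then one segment of level $h+1$ contains all points of $P_h\cap(a,b]$ and the last point of $P_h$ that is at most $a$. Let $f$ be its line and $s$ its slope.

Two consecutive points of this segment enclose the large gap. So $s\le W/\gamma$ by Lemma 2.3(1).

In case (a), the segment has $B$ consecutive points within a distance less than $\gamma/W$. This contradicts Lemma 2.3(2).

In case (b), the family has at least two clusters, since a single cluster can always be met. So the segment has at least $2W\ge B$ points, and $s>0$ by Lemma 2.3(2). Then $f^{-1}(\mathbb Z)$ is a progression with spacing $1/s\ge\gamma/W$. By Lemma 2.3(3) it meets every cluster, a contradiction. ∎

The two-sided estimates in (L) and (P$_\alpha$) give constants $K>1$ and $c'>0$ such that
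$$\Pr[x<g\le Kx]\ge\begin{cases}c'x^{\beta}&\text{for small $x$, under (L)},\\ c'x^{-\alpha}&\text{for large $x$, under (P$_\alpha$)}.\end{cases} \tag{6}$$

### 5.2 One Rare Pattern

**Theorem 5.3 (Lower Bounds from Rule (a)).** The following hold w.h.p.

1. Under (L), $H^*\ge\log_B(\ln N/\ln\ln N)-O(1)$.
2. Under (P$_\alpha$), $H^*\ge\log_B\ln N-O(1)$.
3. Under (P$_\alpha$) with $\alpha<1$, $H^*=\Omega(\log N)$.

*Proof.* Let $D=2\max(\epsilon,\epsilon_\ell)+2$ and $R=2KD^2$. Given a scale $\xi>0$, say that a gap has *type $j$* if it lies in $(\xi R^j,K\xi R^j]$. Define patterns as follows.

- $T_0$ is one gap of type 0.
- $T_1$ is a gap of type 1 followed by $2\epsilon_\ell+2$ copies of $T_0$.
- For $j\ge1$, $T_{j+1}$ is a gap of type $j+1$ followed by $B$ copies of $T_j$.

By induction, $T_j$ has length at most $2K\xi R^j$. So the copies of $T_j$ inside $T_{j+1}$ have span at most $\xi R^{j+1}/D$. Rule (a) now shows that $T_h$ is an $h$-blocker. It has $O(B^{h-j})$ gaps of type $j$, and $O(B^h)$ gaps in total.

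Under (L), take $\xi=\xi_0R^{-h}$ for a small constant $\xi_0$. By (6), a given window matches $T_h$ with probability at least $\exp(-O(hB^h))$.

Under (P$_\alpha$), let $\xi$ be a large constant. The matching probability is then at least
$$\exp\Big(-O\Big(\sum_{j\le h}(j+1)B^{h-j}\Big)\Big)=\exp(-O(B^h)).$$

For the values of $h$ in items 1 and 2, with a large enough constant subtracted, these probabilities are at least $N^{-1/2}$. There are $\Omega(N/\ln N)$ independent windows, so w.h.p. one of them matches.

For item 3, truncation and Markov's inequality show that $n$ gaps sum to more than $y$ with probability at most
$$n\Pr[g>y]+n\,\mathbf E[\min(g,y)]/y=O(ny^{-\alpha}).$$
So for a constant $C$, their sum is at most $Cn^{1/\alpha}$ with probability at least $3/4$.

Suppose that $n$ gaps form an $h$-blocker with probability at least $1/2$, where $h\ge1$. Then they form one of length at most $Cn^{1/\alpha}$ with probability at least $1/4$. Also, $n$ gaps include one larger than $WBCn^{1/\alpha}$ with probability $\Omega(1)$. By rule (a), $(B+1)n$ gaps form an $(h+1)$-blocker with probability $\Omega(1)$, uniformly in $n$ and $h$. A constant number of independent repetitions raises this probability to $1/2$.

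The pattern $T_1$ starts the induction. Hence $e^{O(h)}$ gaps form an $h$-blocker with probability at least $1/2$. Apply this to $\Theta(\sqrt N)$ disjoint windows of $\Theta(\sqrt N)$ gaps each. ∎

### 5.3 Many Scattered Clusters

Rule (b) needs only $W$ blockers per cluster, but it needs enough clusters to defeat every progression. The next proof shows that logarithmically many randomly placed clusters suffice.

**Theorem 5.4 (Lower Bound from Rule (b)).** Under (P$_\alpha$) with $\alpha>1$, w.h.p. $H^*\ge\log_\lambda\ln N-O(1)$.

*Proof.* Let $n_j=2\lceil\exp(\lambda^j-j^2)\rceil$. Since $1<\lambda<\alpha$, as $j\to\infty$ we have
$$n_{j+1}/n_j\to\infty\qquad\text{and}\qquad n_{j+1}n_j^{-\alpha}\to0. \tag{7}$$

Fix a large $j_0$. For $j\ge j_0$, let $p_j$ be the probability that $n_j$ gaps form a $(j-j_0+1)$-blocker of length at most $2\mu n_j$. We prove by induction that
$$p_j\ge c_0\,n_j\,n_{j-1}^{-\alpha}, \tag{8}$$
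where the constant $c_0>0$ is fixed in Step ❶. Neither $c_0$ nor the asymptotic estimates below, which are taken as $j\to\infty$, depend on $j_0$.

**Base Case.** With probability tending to 1, a long window contains $T_1$ and obeys the length bound. The right side of (8) tends to 0 by (7). So (8) holds at $j=j_0$ when $j_0$ is large.

**Inductive Step.** Put
$$h=j-j_0+1,\quad n=n_{j+1},\quad m=Wn_j,\quad w=2\mu m,\quad\gamma=20Ww,\quad X=\mu n .$$
Split a window of $n$ gaps into two independent halves.

**Step ❶: A large gap in the first half.** For each position in the first half, consider the following event: the gap there lies in $(\gamma,K\gamma]$, the other gaps of this half are each at most $\gamma$, and their sum is at most $3X/4$.

These $n/2$ events are disjoint. By (6), (7) and the law of large numbers, each has probability at least $(1-o(1))c'\gamma^{-\alpha}$. Also $K\gamma=o(X)$. So for a constant $c_0>0$, with probability at least $2c_0\,n\,n_j^{-\alpha}$ the first half has length at most $X$ and contains a gap larger than $\gamma$.

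**Step ❷: Many clusters in the second half.** Cut the second half into $M=\lfloor n/(2m)\rfloor$ blocks of $m$ gaps, plus a remainder. Call a block *special* if it is an $h$-cluster of length at most $w$. Blocks are special independently, each with the same probability $\pi\ge p_j^W$. By (8),
$$\begin{aligned}\ln(M\pi)&\ge\ln n_{j+1}+(W-1)\ln n_j-\alpha W\ln n_{j-1}-O(1)\\&=(\alpha-1)Wj^2-O(j),\end{aligned}$$
because the powers of $\lambda$ cancel by (1). Since $\ln\ln n=O(j)$, it follows that
$$M\pi/\ln n\to\infty. \tag{9}$$

Arrange the blocks in disjoint groups of 12 consecutive blocks. Call a group *regular* if all its blocks have length in $[w/3,w]$. A block has mean length $w/2$, so a group is regular with probability $1-o(1)$.

Let $E$ be the event that the second half has length at most $X$ and at least $M/24$ regular groups. Then $\Pr[E]=1-o(1)$.

**Step ❸: Defeating one progression.** Measure coordinates from the first key of the second half. Fix a progression $\Lambda$ with spacing at least $20w$. Call a block with first key $y$ *exposed* if $\Lambda$ has no point between $y-w$ and $y+2w$, endpoints included.

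In a regular group, the first keys of the first and last blocks are at a distance between $11w/3$ and $11w$. Their two test ranges are therefore disjoint and lie in a common range of length $14w$. So at least one of these two blocks is exposed.

Whether a block is exposed is determined by the earlier blocks. Revealing the blocks in order gives
$$\Pr[E\text{ holds and no exposed block is special}]\le(1-\pi)^{M/24}. \tag{10}$$

**Step ❹: Defeating all progressions.** For large $j$ we have $X\ge20w$ and $w\ge2$. Take any progression with spacing at least $20w$. Its points between $0$ and $X$ lie in a set
$$\{\varphi+i\Delta:\ i\in\mathbb Z,\ 0\le i\le X\}$$
with $0\le\varphi\le X$ and $20w\le\Delta\le X$.

Round $\varphi$ and $\Delta$ up to multiples of $1/X$. Each of these points moves by at most $2\le w$, and only $O(n^4)$ rounded progressions arise. On $E$, a special block that is exposed for the rounded progression is not met by the original one.

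By (9), (10) and a union bound, the following holds with probability $1-o(1)\ge1/2$: the event $E$ occurs, and every progression with spacing at least $20w=\gamma/W$ misses a special block.

If this event and the event of Step ❶ both occur, rule (b) makes the whole window an $(h+1)$-blocker, and its length is at most $2X$. Thus $p_{j+1}\ge c_0n_{j+1}n_j^{-\alpha}$, which proves (8).

**Conclusion.** Take the largest $j$ with $n_j^{1+\alpha}\le\sqrt N$, so that $j=\log_\lambda\ln N-O(1)$. The keys contain $\Omega(N/n_j)$ independent windows of $n_j$ gaps. By (8), $p_jN/n_j=\Omega(\sqrt N)$. Hence w.h.p. one of the windows is a $(j-j_0+1)$-blocker. ∎

## 6 Minimum Height at Nearly Standard Space

We bound the size of the index built by the scans (▷ Section 6.1), and then place that index on top of a few standard levels (▷ Section 6.2).

### 6.1 Space and Construction Cost

**Lemma 6.1 (Size).** If an interval with $n$ keys and length $X$ is $H$-buildable, then the resulting index has size at most $H+n/2+X/(2d)$.

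*Proof.* The difference $|P_h|-|P_{h+1}|$ is the total number of steps in the level-$h$ scans used by the index.

Forced steps cross disjoint $h$-bad intervals, so there are at most $n/B^h$ of them by Lemma 4.2. A deadline step to $x_i$ in an interval $I$ requires $i\Delta<|I|$, where $\Delta\ge d_h$. So there are at most $X/d_h$ deadline steps in total. Summation by parts gives
$$\sum_{h=1}^H|P_h|\le H+\sum_{h\ge1}h\Big(\frac n{B^h}+\frac X{(h+1)^3d}\Big)\le H+\frac n2+\frac X{2d},$$
where we used $B\ge4$. ∎

**Construction Time.** Given $d$, buildability can be tabulated for all $O(n^2)$ intervals, one level at a time. A scan takes $O(n)$ time, and so does a linearity test [6]. The construction therefore takes $O(n^3H)$ arithmetic operations.

### 6.2 Keeping the Standard Levels

The renewal structure of greedy segmentation is used in [3, 4]. We need the additional fact that it preserves our hypotheses.

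**Lemma 6.2 (Gaps of the Next Level).** Let $g$ be nonconstant. Segment an infinite key sequence greedily with a fixed error bound $e$. Then the gaps $G$ between consecutive segment starts are i.i.d., and the number of keys per segment has finite mean. If $g$ satisfies (L$^+$) or (P$_\alpha^+$), then so does $G$.

*Proof.* Number the gaps $g_1,g_2,\dots$ from the start of a segment. Let $\tau$ be the first $t$ for which the keys spanning $g_1,\dots,g_t$ are not $e$-linear. Then $\tau$ is a stopping time and $G=g_1+\dots+g_\tau$.

Choose $0<x<x'$ such that both $g\le x$ and $g\ge x'$ have positive probability. Consider $m$ gaps of size at most $x$ followed by $m$ gaps of size at least $x'$. A line that fits them has slope at least $(m-2e)/(mx)$ and at most $(m+2e)/(mx')$. This is impossible for a large constant $m$. Hence $\tau$ has an exponential tail. By the strong Markov property, successive segments are i.i.d.

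Assume (P$_\alpha^+$). If $G>y$, then $g_i>y/(2i^2)$ for some $i\le\tau$. The event $\tau\ge i$ is independent of $g_i$, so
$$\Pr[G>y]\le\sum_{i\ge1}\Pr[\tau\ge i]\,\Pr[g>y/(2i^2)]=O(y^{-\alpha}).$$

Assume (L$^+$), and put $t=\lfloor y/(2\mu)\rfloor$. Then
$$\Pr[G>y]\le\Pr[\tau>t]+\Pr[g_1+\dots+g_t>y],$$
and both terms are exponentially small in $y$. Finally, $G\ge g_1$ gives $\Pr[G\le u]=O(u^\beta)$. ∎

**Theorem 6.3 (Height and Space).** Fix $\delta>0$. Assume (L$^+$), or (P$_\alpha^+$) with $1<\alpha\le4\epsilon+1$. Then w.h.p. there is a PGM-Index with the standard leaf level, at most $1+\delta$ times the standard size, and height at most
$$\log_B(\ln N/\ln\ln N)+O(1)\qquad\text{or}\qquad\log_\lambda\ln N+O(1),$$
respectively.

*Proof.* Fix $J\ge1$ with $4/B^{J-1}\le\delta$, and keep the standard levels $P_1,\dots,P_J$. If the gap law becomes constant on one of the levels $0,\dots,J-1$, the standard index has height at most $J$ and we are done.

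Otherwise, apply Lemma 6.2 $J$ times. Greedy segmentation of a prefix agrees with that of the infinite sequence. So $P_J$ is a prefix, with at most $N$ points, of a sequence whose i.i.d. gaps satisfy the same hypothesis. Let $d$ be the mean of those gaps.

By Theorem 4.5 or 4.6, w.h.p. the first $N$ gaps of this sequence are not $H$-bad, for the $H$ given there. Then every prefix of them is $H$-buildable, including $P_J$. Placing that index above level $J$ gives height $J+H$.

By the law of large numbers, w.h.p. $|P_J|=\Theta(N)$ and the length of $P_J$ is at most $2d|P_J|$. By Lemma 6.1, the new levels then have at most $2|P_J|$ segments. By Lemma 2.3, $|P_J|\le\lceil|P_1|/B^{J-1}\rceil$. For large $N$, the new levels therefore add at most $\delta|P_1|$ segments. ∎

*Proof of Theorem 3.1.* Theorem 6.3 gives the upper bounds and the space claim in (a) and (b). It also gives them in (c), because (P$_\alpha$) then implies (P$^+_{4\epsilon+1}$), and $\lambda(4\epsilon+1)=W$. The standard index gives the upper bound in (d). The lower bounds are Theorem 5.3 for (a), (c) and (d), and Theorem 5.4 for (b). ∎

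**Corollary 6.4 (Finite Variance).** Let the gaps be i.i.d. with finite variance, and fix $\delta>0$. W.h.p., some PGM-Index of at most $1+\delta$ times the standard size answers every query in $O(\log\log N)$ time. However, for every $\epsilon$ there are gap laws of finite variance for which, w.h.p., no PGM-Index has height $(1+o(1))\log_2\ln N$.

*Proof.* Finite variance implies (P$_2^+$), so Theorem 6.3 applies. For the second claim, take (P$_\alpha$) with $2<\alpha<2+2/W$. Then $\lambda<2$ by (1), and Theorem 5.4 applies. ∎

**Takeaways.** The order of growth proposed in [1] is attainable under its hypotheses once the segments are chosen differently. The base 2, which corresponds to squaring the coverage at every level, is not always attainable under finite variance. A finite third moment already gives a base of at least $\lambda(3)\ge\sqrt{10}-1>2$, and uniform keys give the base $2\epsilon+2$.

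## 7 Related Work

**Learned Indexes.** Kraska et al. [5] introduced learned indexes. Ferragina and Vinciguerra [2] introduced the PGM-Index, using O'Rourke's fitting algorithm [6]. The separate internal and leaf error bounds come from [1].

**Learned Index Theories.** The coverage of a single segment is analyzed in [3, 10, 4]. The closest works to ours are [1] and [4]. The idea that regularly spaced promoted keys help the next level is implicit in the former and explicit in the latter. Our construction obtains this regularity while keeping every promoted key a segment start.

Other learned structures achieve $O(\log\log N)$ or constant expected query time under assumptions on the key density [7, 8]. Our lower bounds concern the PGM-Index and do not apply to them. The lower bounds of [9] relate model size to query time through approximation error, whereas ours constrain the nesting of segments at any size.

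**Techniques.** Routing through equal-width cells is classical in interpolation search [11]. The quantity $\ln N/\ln\ln N$ is also the maximum load of $N$ balls in $N$ bins [12]. That fact does not directly give Theorem 3.1(a), since a PGM-Index cannot start a segment in an empty cell. Our induction on the probability of bad blocks is in the spirit of multi-scale arguments for matching random sequences [13, 14], although we use none of their results.

## 8 Conclusion and Future Work

We determined the minimum height of a PGM-Index up to an additive constant, for fixed error bounds and with high probability. The result covers a light-tailed class that includes uniform keys, and power-law gaps with $1<\alpha\le4\epsilon+1$. In both cases the height is doubly logarithmic, and it is attained with the standard leaves and an arbitrarily small relative increase in space.

These results are asymptotic. The standard index has only about four levels on the largest datasets in [1], and we claim no speedup at those sizes.

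**Future Work.** ❶ For $\alpha>4\epsilon+1$, the exact base within $[2\epsilon+1,2\epsilon+2]$ remains open, as does the height at $\alpha=1$. ❷ Our construction takes cubic time per level. It would be useful to reach the same heights in near-linear time, and to maintain them under updates.

## References

[1] Q. Liu, S. Han, Y. Qi, J. Peng, J. Li, L. Lin, and L. Chen. Why Are Learned Indexes So Effective but Sometimes Ineffective? *PVLDB* 18(9):2886–2898, 2025. arXiv:2410.00846.

[2] P. Ferragina and G. Vinciguerra. The PGM-index: a fully-dynamic compressed learned index with provable worst-case bounds. *PVLDB* 13(8), 2020.

[3] P. Ferragina, F. Lillo, and G. Vinciguerra. Why Are Learned Indexes So Effective? *ICML*, 2020.

[4] Y. Chen and Y. Zhang. The Anatomy of Piecewise-Linear Learned Indexes. arXiv:2611.32049, 2026.

[5] T. Kraska, A. Beutel, E. H. Chi, J. Dean, and N. Polyzotis. The Case for Learned Index Structures. *SIGMOD*, 2018.

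[6] J. O'Rourke. An On-Line Algorithm for Fitting Straight Lines Between Data Ranges. *Communications of the ACM* 24(9), 1981.

[7] S. Zeighami and C. Shahabi. On Distribution Dependent Sub-Logarithmic Query Time of Learned Indexing. *ICML*, 2023.

[8] L. Croquevielle, G. Yang, L. Liang, A. Hadian, and T. Heinis. Querying in Constant Expected Time with Learned Indexes. arXiv:2405.03851, 2024.

[9] L. A. Croquevielle, R. Sokolovskii, and T. Heinis. Lower Bounds for the Algorithmic Complexity of Learned Indexes. *ICDT*, 2026.

[10] J. Qin et al. Piecewise Linear Approximation in Learned Index Structures: Theoretical and Empirical Analysis. arXiv:2506.20139, 2025.

[11] K. Mehlhorn and A. Tsakalidis. Dynamic Interpolation Search. *Journal of the ACM* 40(3), 1993.

[12] G. H. Gonnet. Expected Length of the Longest Probe Sequence in Hash Code Searching. *Journal of the ACM* 28(2), 1981.

[13] R. Peled. On Rough Isometries of Poisson Processes on the Line. *Annals of Applied Probability* 20(2):462–494, 2010.

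[14] R. Basu and A. Sly. Lipschitz Embeddings of Random Sequences. *Probability Theory and Related Fields* 159:721–775, 2014.
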